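\documentclass[12pt,leqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bw}{\overline{w}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[lemma]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{rems}[lemma]{Remarks}

\title[Gradient flow in shallow ReLU networks]{Gradient flow in shallow ReLU networks:\\ Bias \& learning with two extra neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
The main result is a global convergence theorem for gradient flow on the Gaussian population loss of a shallow ReLU network with bias. The target has $p$ orthonormal neurons, $p$ large, and a large constant is added to the labels. Started from a standard normal initialization, a student with $p+2$ neurons then reaches any prescribed loss $\varepsilon$ with high probability and recovers every target neuron up to sign. With Xavier scaling, $p+\sqrt p$ neurons suffice. The constant depends on $\varepsilon$, and the time needed is polynomial in $1/\varepsilon$ once $\varepsilon$ is below a threshold determined by the size of the network. The flow itself is not modified. The proof shows that the biases first make all the neurons essentially affine. Neurons then leave this state one at a time, each finding a new target neuron, while those left behind act as a skip connection.
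\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Safran \& Shamir~\cite{SS} proved that the population loss of a shallow student-teacher ReLU network can have spurious minima when inputs are Gaussian and the $p$ target neurons are orthonormal. In their experiments gradient descent was often trapped when the student had $p$ neurons, seldom with $p+1$, and never with $p+2$. Arjevani \& Field used symmetry to construct infinite families of these minima and showed that one or two extra neurons turn particular families into saddles~\cite{AF1,AF2}; see also~\cite{SYS,HLS}. Recently Field~\cite{Field} computed the loss for networks with bias. He found numerically that the families persist when bias is added, with little change in the nearby geometry.

These works describe critical points. The question behind them concerns trajectories: \emph{does gradient descent, started at random, learn the target when the student has only a few extra neurons?} Convergence from random initialization is known for a target with one neuron~\cite{XD} and, since 2026, for a target with two~\cite{LLWW}. For many neurons, results generally require a start near a solution~\cite{Zhong,ZGJ} or a very wide student~\cite{CB,LMZ}. For instance, Li, Ma \& Zhang~\cite{LMZ} treat orthogonal targets with absolute value activation, using polynomial width and a truncated gradient, and reach loss $o(1/d)$ in dimension $d$. We know of no result for the plain gradient flow, started at random, that allows arbitrarily many target neurons and a student of width $p+o(p)$.

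The aim of this paper is to prove such a result for the network with bias studied in~\cite{Field}. One change is made to the problem: a large constant $S$ is added to the labels. The shifted target is a network with $p+1$ neurons, one of them constant. We show that, for large $p$, gradient flow learns it to any prescribed accuracy with $p+2$ neurons (Theorem~\ref{main}). All weights and biases are trained together at the same rate, with no noise, regularization, projection or restart.

The mechanism depends on bias. The biases absorb the constant $S$, and this carries the kink of every neuron far into the Gaussian tail. The force that pulls a kink back is exponentially small in the square of its distance from the origin. Consequently the nearest kink returns, and settles on a target neuron, before the others have moved relative to one another. It may settle on the \emph{negative} of a target neuron, which is the defect present in the known spurious minima. Here that does no harm, since $\sigma(t)-\sigma(-t)=t$ and the neurons still in the tail supply the missing linear term.

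Several of these ideas have antecedents. That a linear term removes the sign ambiguity is used in~\cite{ZGJ,Drabik}. Zimmermann \emph{et al.}~\cite{Skip} prove that an explicit skip connection eliminates spurious minima for planar targets when output weights are non-negative. Neurons whose kinks lie outside the data appear in~\cite{HS,Sandbrink} as a cause of failure. Learning one component at a time is familiar from \emph{small} initialization~\cite{GRWZ,Town}. Our treatment of saddles uses the volume argument of Jin \emph{et al.}~\cite{Jin}. The main technical work is to show that a returning neuron does not dislodge those already in place. This needs estimates that are uniform in the dimension, because as few as two neurons may be left to carry the linear term.

\begin{rems}
(1) The theorem does not settle the question for unshifted labels. It gives no bound, in terms of the size of the network, on how large $S$ must be, so it is not a polynomial time result in the dimension.\\
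(2) For fixed $S$ we obtain a loss that is exponentially small in $S^2$, and do not claim convergence to zero. A ReLU neuron represents a non-constant affine function only up to a Gaussian tail.\\
(3) Two extra neurons suffice for standard normal initialization. At the smaller Xavier variance our proof needs $\sqrt p$ extra neurons.
\end{rems}

The sections are arranged as follows. Section~\ref{s2} fixes the model and states the theorem. Section~\ref{s3} separates the loss into an affine part and a nonlinear part. Sections~\ref{s4} and~\ref{s5} contain the dimension free estimates, first for one free neuron and then for neurons close to the target. Section~\ref{s6} treats the start of training and sets up an induction. The inductive step, the recruitment of one neuron, occupies Sections~\ref{s7} and~\ref{s8}. Section~\ref{s9} completes the proof. The volume estimate used at saddles is proved in the appendix.

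\section{Background and statement of the theorem}\label{s2}
\subsection{The network and the loss}
A \emph{neuron} is a vector $\theta=(w,\beta)\in\R^{d}\times\R$, regarded also as the affine function $\theta(x)=wx+\beta$. (Our bias has the opposite sign to that of~\cite{Field}.) Let $\sigma(t)=\max\{t,0\}$, $x\sim\mathcal N(0,I_d)$ and $\tx=(x,1)$. Given orthonormal $v^1,\dots,v^p\in\R^d$, a constant $S>0$ and a student $\Theta=(\theta^1,\dots,\theta^k)$, set
\[
r(x)=\sum_{i=1}^k\sigma(\theta^i(x))-\sum_{l=1}^p\sigma(v^lx)-S,\qquad \cL(\Theta)=\tfrac12\,\EE\, r^2 .
\]
The \emph{flow} is $\dot\Theta=-\nabla\cL(\Theta)$.

\begin{thm}\label{main}
There are absolute constants $k_0$ and $C$ with the following property. Suppose that
\[
1\le p\le d,\qquad k\ge\max\{p+2,k_0\},\qquad \alpha\ge\max\Big\{1,\frac{\sqrt p}{k-p}\Big\},
\]
and let the $k(d+1)$ entries of $\Theta(0)$ be independent $\mathcal N(0,\alpha^2/d)$ variables. Set $\bar S=S/(\alpha(k-p))$. With probability at least $1-Ck^2e^{-d/C}-o(1)$, as $S\to\infty$, the flow exists up to a time $T\le e^{\bar S^2/3}$ at which
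\begin{enumerate}
\item $\cL(\Theta(T))\le e^{-\bar S^2/60}$;
\item for each $l\le p$, one student neuron is within $e^{-\bar S^2/60}$ of $\pm(v^l,0)$;
\item each of the other $k-p$ neurons is positive outside a set of inputs of probability at most $e^{-\bar S^2/60}$.
\end{enumerate}
\end{thm}

\begin{rems}
(1) Standard normal entries correspond to $\alpha=\sqrt d$, and then $k=p+2$ is allowed for all $p\ge k_0$. Xavier scaling is $\alpha=1$ and requires $k\ge p+\sqrt p$.\\
(2) For small $\varepsilon$, the choice $S=\alpha(k-p)\sqrt{60\log(1/\varepsilon)}$ gives loss at most $\varepsilon$ by time $\varepsilon^{-20}$. The loss does not increase afterwards.
\end{rems}

\subsection{Notational conventions}
By rotational invariance we assume $v^l=e_l$, and write $e_l$ also for the neuron $(e_l,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$. For a neuron with $w\ne0$, set
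\[
m=|w|,\qquad \bw=w/m,\qquad b=\beta/m,\qquad q=e^{-b^2/2}.
\]
We call $b$ the \emph{normalized bias}. That of $\theta^i$ is $b_i$, with $b_i=+\infty$ if $w^i=0<\beta^i$. The symbols $\|\;\|$ and $\langle\;,\;\rangle$, applied to functions, refer to Gaussian $L^2$.

Two kinds of constants must be kept apart. The positive constants $c,C$, and those implied by $O(\;)$ and $\asymp$, are \emph{absolute}. The letter $P$ denotes a quantity $C(1+|b|)^C$. All of these may change from line to line. In contrast, $c_*$, $O_*(\;)$ and $o(1)$ may depend on $d,k,\alpha$ and on a number $\gamma$ fixed in Section~\ref{s6}; here $o(1)$ refers to $S\to\infty$. Finally, $o_k(1)$ is a bound that tends to zero as $k\to\infty$, uniformly in the other data, and is valid once $S$ is large. Absolute constants are chosen first, then $k_0$, and $S$ last.

\subsection{Regularity}
Let $1_i$ be the indicator of $\{\theta^i(x)>0\}$. Where all the $\theta^i$ are non-zero, $\nabla_i\cL=\EE[r1_i\tx]$. Differentiating once more gives the blocks
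\begin{equation}\label{hess}
\nabla_i\nabla_{i'}\cL=\EE[1_i1_{i'}\,\tx\otimes\tx]+\delta_{ii'}\frac{\phi(b_i)}{|w^i|}\,\EE[r\,\tx\otimes\tx\mid\theta^i(x)=0],
\end{equation}
where the last term is zero if $w^i=0$. These expressions are continuous because $r$ is continuous and of linear growth. Hence $\cL$ is $C^2$ on this domain, and
\begin{equation}\label{hessbd}
|\nabla^2\cL|=O_*\Big(1+\frac{S+|\Theta|}{\min_i|\theta^i|}\Big).
\end{equation}

\section{The affine and nonlinear parts of the loss}\label{s3}
The orthogonal projection of $\sigma(\theta(x))$ on the affine functions has coefficient vector
\[
a(\theta)=\EE[\sigma(\theta(x))\tx]=\big(\Phi(b)w,\;m\phi(b)+\beta\Phi(b)\big).
\]
Its derivative is $G(\theta)=\EE[1_{\theta(x)>0}\,\tx\otimes\tx]$, and $0\le G\le I$. The eigenvalues of $G(\pm e_l)$ lie in $\{\frac12,\frac12\pm\phi(0)\}$ and so exceed $\frac1{10}$. By the formula for $a$, the map $G$ has an absolute Lipschitz constant near $\pm e_l$. Define the \emph{nonlinear part}
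\[
\psi_\theta(x)=\sigma(\theta(x))-a(\theta)(x).
\]
Since $\sigma(t)-\sigma(-t)=t$,
\begin{equation}\label{flip}
\psi_{-\theta}=\psi_\theta,\qquad a(\theta)=\theta+a(-\theta),\qquad G(\theta)=I-G(-\theta).
\end{equation}
With $A=\EE[r\tx]$, we have $\cL=\frac12|A|^2+\frac12\|\sum_i\psi_{\theta^i}-\sum_l\psi_{e_l}\|^2$.

\subsection{The kernel}
Let $\phi_s$ be the density of a pair of standard normal variables with correlation $s$:
\begin{equation}\label{biv}
\phi_s(b,b')=\frac{\phi(b)}{\sqrt{1-s^2}}\;\phi\Big(\frac{b'-sb}{\sqrt{1-s^2}}\Big).
\end{equation}

\begin{lemma}\label{kernel}
If $t=\bw\cdot\bw'$, then $\langle\psi_\theta,\psi_{\theta'}\rangle=mm'\kappa(t;b,b')$, where
\[
\kappa(t;b,b')=\int_0^t(t-s)\phi_s(b,b')\,ds .
\]
\end{lemma}
\begin{proof}
This is a case of Price's theorem~\cite{Price}. Assume $m=m'=1$ and let $F(t)=\EE[\sigma(\theta(x))\sigma(\theta'(x))]$. The identity $\partial_t\phi_t=\partial_b\partial_{b'}\phi_t$ and integration by parts give $F'(t)=\mathbb P(\theta(x)>0,\theta'(x)>0)$ and $F''(t)=\phi_t(b,b')$. Moreover $F(0)+tF'(0)=a(\theta)\cdot a(\theta')$. Apply Taylor's formula, and continuity at $t=\pm1$.
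\end{proof}

\begin{rem}
Field~\cite{Field} evaluates $F$ in closed form using Owen's $T$-function. The integral above is convenient for inequalities because its integrand has one sign.
\end{rem}

We shall use the lemma in the form
\begin{equation}\label{Omega}
\langle\psi_\theta,\psi_{\theta'}\rangle=(w\cdot w')^2\,\Omega(\theta,\theta'),\qquad \Omega=\frac1{mm'}\int_0^1(1-s)\phi_{st}(b,b')\,ds.
\end{equation}
At $t=0$, $\Omega=\phi(b)\phi(b')/(2mm')$. Suppose that $m=1$, $|t|\le\frac12$ and $\theta'$ is within $\frac1{10}$ of $\pm e_l$. Then $\Omega$ and its first two derivatives in $(\theta,\theta')$ have norm at most $qP$. This follows from~\eqref{biv}, since the derivatives of $m,m',b,b',t$ have bounds independent of $d$.

\subsection{Neurons with large normalized bias}
Let $b\ge0$ and let $\zeta,\zeta'\in\R^{d+1}$ be unit vectors. Conditioning on $\bw x$ gives $\EE[1_{\theta(x)<0}|\zeta(x)\zeta'(x)|]\le qP$. By~\eqref{flip}, it follows that
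\begin{equation}\label{tail}
|G(-\theta)|\le qP,\qquad |a(-\theta)|\le mqP,
\end{equation}
and that, for every $\theta'\neq0$,
\begin{equation}\label{crude}
|\nabla_{\theta'}\langle\psi_\theta,\psi_{\theta'}\rangle|\le mqP,\qquad |\nabla_\theta\nabla_{\theta'}\langle\psi_\theta,\psi_{\theta'}\rangle|\le qP.
\end{equation}
Since $\psi_{-\theta}=\psi_\theta$, the bounds \eqref{crude} hold also for $b<0$.

\begin{lemma}\label{linear}
Suppose that $|\Theta|=O_*(S)$ and that $b_i\ge B\ge2$ for all $i$ in a set $I'$. Let $\cL_0$ be the loss obtained on replacing $\sigma(\theta^i(x))$ by $\theta^i(x)$ for $i\in I'$. Then
\[
|\cL-\cL_0|+|\nabla\cL-\nabla\cL_0|=O_*(S^2B^2e^{-B^2/2}).
\]
If in addition $B\ge c_*S$, $\beta^i\ge1$ for $i\in I'$, and the other neurons lie in a fixed compact subset of $\{w\ne0\}$, then $\nabla^2\cL-\nabla^2\cL_0=o(1)$.
\end{lemma}
\begin{proof}
The integrands defining the two losses and their gradients are $O_*(S^2(1+|x|)^2)$. They agree outside the half spaces $\{\theta^i(x)<0\}$, $i\in I'$, each of which has distance at least $B$ from the origin. The second statement follows in the same way from~\eqref{hess}.
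\end{proof}

We call the neurons in $I'$ \emph{linear}. Under the flow of $\cL_0$ they all have the same velocity, so their differences are constant.

\section{One free neuron}\label{s4}
Let $J\subset\{1,\dots,p\}$ be non-empty. It will index the target neurons not yet found. Write $w=w_J+\varrho$, where $w_J$ is the projection of $w$ on the span of $\{e_l\}_{l\in J}$. Define
\[
E(\theta)=\tfrac12\|\psi_\theta\|^2-\sum_{l\in J}\langle\psi_\theta,\psi_{e_l}\rangle=m^2h(b)-mH(\bw,b),
\]
where $h(b)=\frac12\kappa(1;b,b)$ and $H=\sum_{l\in J}\kappa(\bw_l;b,0)$. Both are even in $b$. Let
\[
\nabla H=\sum_{l\in J}\partial_t\kappa(\bw_l;b,0)e_l,\qquad\Gamma=\bw\cdot\nabla H.
\]
Writing $\partial_m$ for the derivative at fixed $\bw$ and $\beta$, we have
\begin{equation}\label{gradE}
\begin{gathered}
\partial_\beta E=mh'-\partial_bH,\qquad \partial_mE=2mh-H-b\,\partial_\beta E,\\
\nabla_wE=\omega w-\nabla H,\qquad\text{where }\omega=(\partial_mE+\Gamma)/m .
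\end{gathered}
\end{equation}

\begin{lemma}\label{est}
The following hold, with $b_0$ any sufficiently large absolute constant.
\begin{enumerate}
\item $cq|\bw_J|^2/(1+|b|)\le H\le\Gamma\le q|\bw_J|^2$. Moreover $|\nabla H|\le q$ and $\Gamma\ge e^{-2b^2}|\bw_J|^2/2\pi$.
\item $bH\le-\partial_bH\le(b+1/b)H$ for $b>0$.
\item $h\asymp q/(1+|b|)^3$. For $b>0$, $-h'<2bh$. For $b\ge1$, $h'/h=-b+O(1/b)$.
\item If $b\ge b_0$ and $mh\le2H$, then $|\nabla E|\ge c\,(H/b+b|E|/m)$.
\item If $b\ge b_0$ and $mh\le H/2$, then $-\partial_mE\ge b^2H/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The function $\kappa(t;b,0)$ is even and convex in $t$ and vanishes at $0$, so $H\le\Gamma$. For $t\ge0$,
\[
\partial_t\kappa(t;b,0)=\frac q{2\pi}\int_0^{\arcsin t}e^{-\frac12b^2\tan^2\tau}\,d\tau\in\Big[\frac{e^{-2b^2}t}{2\pi},\frac{qt}4\Big].
\]
For the lower bound on $H$, restrict the integral in Lemma~\ref{kernel} to $0\le s\le|t|/(2+2|b|)$, where $\phi_s(b,0)\ge cq$.

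(2) The substitution $v=s/\sqrt{1-s^2}$ gives
\[
H=q\int_0^\infty\chi(v)e^{-b^2v^2/2}dv,\qquad \chi(v)=\frac{\sum_{l\in J}(|\bw_l|-s)_+}{2\pi(1+v^2)} .
\]
Since $\chi$ is non-increasing, the mean of $v^2$ for the weight $\chi(v)e^{-b^2v^2/2}$ is at most $b^{-2}$. Now differentiate in $b$.

(3) We have $\phi_s(b,b)=e^{-b^2/(1+s)}/(2\pi\sqrt{1-s^2})$, which gives $-h'<2bh$. With $v=1-s$,
\[
h=\frac q{4\pi}\int_0^1\sqrt{\frac v{2-v}}\;\exp\Big(-\frac{b^2v}{2(2-v)}\Big)dv .
\]
The integral is $\asymp(1+|b|)^{-3}$, and is $\asymp(1+|b|)^{-5}$ after a factor $v$ is inserted. The other two statements follow.

(4) By (2), (3) and~\eqref{gradE},
\[
\partial_\beta E=-bE/m+O(H/b),\qquad \partial_mE+b\,\partial_\beta E=H+2E/m .
\]
Hence $b|E|/m\le|\nabla E|+CH/b$ and $H\le2b|\nabla E|+2|E|/m$. For large $b$ these give $H\le Cb|\nabla E|$, and then $b|E|/m\le C|\nabla E|$.

(5) Similarly, $-\partial_mE\ge b^2H-(b^2+C)mh$.
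\end{proof}

\begin{lemma}\label{crit}
There are finitely many critical points of $E$ with $E<0$. Each has $\beta=0$ and $m\le1$. Each is either $\pm e_l$ with $l\in J$, or has a negative Hessian eigenvalue.
\end{lemma}
\begin{proof}
At such a point $H>0$, $2mh=H$ and $mh'=\partial_bH$. Thus $h'/2h=\partial_bH/H$, and Lemma~\ref{est}(2,3) force $b=0$. The equation $\nabla H=\Gamma\bw$ then says that $\varrho=0$ and $\arcsin\bw_l=2\pi\Gamma\bw_l$ for $l\in J$. So the non-zero coordinates of $\bw$ have a common modulus.

Now $\kappa(t;0,0)$ is a power series in $t^2$ with no constant term and with all other coefficients positive. Therefore $H\le\kappa(1;0,0)=2h(0)$ and $m\le1$, with equality if $\bw=\pm e_l$. If two coordinates are non-zero, add $\tau$ to the square of one and subtract $\tau$ from the square of the other. The second derivative of $H$ in $\tau$ is positive, so that of $E$ is negative.
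\end{proof}

\section{Neurons close to the target}\label{s5}
Let $M=\{1,\dots,p\}\smallsetminus J$. For each $l\in M$ consider a \emph{matched} neuron $s_le_l+\xi_l$, where $s_l=\pm1$ and $\xi_l\in\R^{d+1}$. Write $\xi_l'$ for the weight part of $\xi_l$ and $|\xi|^2=\sum_l|\xi_l|^2$. Put $\delta_l=\psi_{s_le_l+\xi_l}-\psi_{e_l}$ and
\[
N(\xi)=\tfrac12\Big\|\sum_{l\in M}\delta_l-\sum_{l\in J}\psi_{e_l}\Big\|^2,\qquad X(\theta,\xi)=\sum_{l\in M}\langle\psi_\theta,\delta_l\rangle .
\]
For the matched neurons together with one free neuron $\theta$, the nonlinear part of the loss is $N+E+X$. The $\psi_{e_l}$ are orthogonal, so $N(0)=\ell$, where
\[
\ell=|J|\,h(0)=|J|\Big(\frac18-\frac1{4\pi}\Big).
\]

\begin{lemma}\label{N}
There is an absolute constant $\varepsilon_0>0$ such that, for $|\xi|\le\varepsilon_0$,
\begin{enumerate}
\item $\xi\cdot\nabla N\ge c|\xi|^2$, \ $N-\ell\ge c|\xi|^2$, \ $|\nabla N|\le C|\xi|$;
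\item $|X|\le mqP|\xi|(|\varrho|/m+|\xi|)$, \ $|\nabla_\xi X|\le mqP(|\varrho|/m+|\xi|)$, and $|\nabla_\theta X|\le qP|\xi|$.
\end{enumerate}
Statement (1) holds also when $J$ is empty.
\end{lemma}
\begin{proof}
By~\eqref{flip} we may assume all $s_l=1$.

(1) Expand
\[
N-\ell=\tfrac12\sum_l\|\delta_l\|^2+\sum_{l<l'}\langle\delta_l,\delta_{l'}\rangle-\sum_{l\in M,\,i\in J}\langle\psi_{e_l+\xi_l},\psi_{e_i}\rangle .
\]
The function $\frac12\|\delta_l\|^2$ is $C^2$ near $\xi_l=0$. It involves the coordinates $\xi_{li}$, $i\le d$, $i\ne l$, only through their joint norm, so its Taylor remainders do not depend on $d$. Its Hessian form at $0$ is the squared norm of the non-affine part of $1_{x_l>0}\,\xi_l(x)$, namely
\[
\frac14\sum_{i\le d,\,i\ne l}\xi_{li}^2+\Big(\frac14-\frac1{2\pi}\Big)\big(\xi_{ll}^2+\xi_{l,d+1}^2\big).
\]
By~\eqref{Omega}, the terms of the second and third sums have the forms
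\[
(\xi_{ll'}+\xi_{l'l}+\xi_l'\cdot\xi_{l'}')^2\Omega-\xi_{ll'}^2\Omega-\xi_{l'l}^2\Omega\qquad\text{and}\qquad\xi_{li}^2\Omega .
\]
Here each $\Omega$ is $\frac1{4\pi}+O(|\xi|)$ and has bounded gradient, and $\sum(\xi_l'\cdot\xi_{l'}')^2\le|\xi|^4$. The two sums therefore contribute
\[
\frac1\pi\sum_{l<l'}\xi_{ll'}\xi_{l'l}-\frac1{2\pi}\sum_{l\in M,\,i\in J}\xi_{li}^2+O(|\xi|^3)
\]
to $\xi\cdot\nabla N$. Since $\frac14>\frac1{2\pi}$, the first inequality follows. The second follows by integrating along rays. For the third, differentiate the same expressions and use the fact that the matrix with rows $e_l+\xi_l'$ has operator norm at most $2$.

(2) By homogeneity assume $m=1$. At most $16$ indices $l\in M$ have $|w_l|\ge\frac14$. If there is one, then $|\varrho|\ge\frac14$, and~\eqref{crude} bounds their contribution as required. For the other indices, \eqref{Omega} applies with $|t|\le\frac12$ along the segment from $e_l$ to $e_l+\xi_l$. It gives
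\begin{align*}
|\nabla_{\xi_l}\langle\psi_\theta,\delta_l\rangle|&\le qP(|w_l|+|\xi_l|),\\
\nabla_\theta\langle\psi_\theta,\delta_l\rangle&=O(qP|\xi_l|)\,e_l+O\big(qP|\xi_l|(|w_l|+|\xi_l|)\big).
\end{align*}
Sum over $l$, using the orthogonality of the $e_l$ and $\sum_{l\in M}w_l^2\le|\varrho|^2$. The bound on $X$ follows from that on $\nabla_\xi X$, since $X(\theta,0)=0$.
\end{proof}

The next lemma shows that the set $\{\xi=0,\varrho=0\}$ is attracting whenever the free neuron is close to equilibrium. Put
\[
Z=|\xi|^2+|\varrho|^2,\qquad D=\xi\cdot\nabla_\xi+\varrho\cdot\nabla_\varrho .
\]

\begin{lemma}\label{coer}
Fix an absolute constant $c_1>0$. On the set $\{E\le-c_1/4\}$, the quantities $m$, $1/m$, $|b|$ and $1/H$ are $O(1)$. There are absolute constants $\varepsilon_1,\delta_1>0$ such that, on this set and for $Z\le\varepsilon_1$,
\begin{enumerate}
\item $|D(N+E+X)|\le CZ$;
\item $D(N+E+X)\ge cZ$ if $|\nabla E|\le\delta_1$.
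\end{enumerate}
\end{lemma}
\begin{proof}
On this set $c_1/4\le mH\le mq$ and $m<H/h\le C(1+|b|)^3$. This proves the first assertion.

By~\eqref{gradE}, $DE=\omega|\varrho|^2$. Let $\tau_l=w_J\cdot\xi_l'$, so that $\sum\tau_l^2\le m^2|\xi|^2$. We have $w\cdot(s_le_l+\xi_l')=s_lw_l+\tau_l+\varrho\cdot\xi_l'$. Each factor $\Omega$ occurring in $X$ equals $\phi(b)\phi(0)/2m+O(\sqrt Z)$ and satisfies $D\Omega=O(\sqrt Z)$. Hence
\[
DX=\frac q{2\pi m}\sum_{l\in M}\big[(s_lw_l+\tau_l)^2-w_l^2\big]+O(Z^{3/2}),
\]
and (1) follows.

If $|\nabla E|\le\delta_1$, then~\eqref{gradE} gives $h'/2h-\partial_bH/H=O(\delta_1)$. For $b>0$ the left side is at least $b+h'/2h$, a positive continuous function of $b$ alone. By symmetry, $b\to0$ uniformly as $\delta_1\to0$. Given $\eta>0$, Lemma~\ref{est}(1) now shows that $\omega\ge\frac1{2\pi m}-\eta$ for small $\delta_1,\varepsilon_1$. Decreasing them further if necessary,
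\[
D(N+E+X)\ge c|\xi|^2+\frac1{2\pi m}\Big|\varrho+\sum_{l\in M}s_l\tau_le_l\Big|^2-2\eta Z .
\]
The first two terms are together at least $cZ$. Choose $\eta$ small.
\end{proof}

\section{The start of training and the inductive scheme}\label{s6}
\subsection{Good initial conditions}
Define
\[
\mu(b)=\exp\int_b^\infty\frac{\phi(s)\,ds}{\Phi(s)-s\phi(s)},\qquad z^i=\mu(b_i(0))\,w^i(0).
\]
The denominator is positive, and lies between $\frac12$ and $\Phi(s)$ for $s\ge0$. Thus $\mu_0=\mu(0)\in[2,e]$. By Gaussian concentration and the continuity of $\mu$, with probability at least $1-Ck^2e^{-d/C}$ we have, for all $i\ne i'$,
\begin{equation}\label{good1}
\tfrac12\alpha\le|w^i(0)|\le2\alpha,\qquad|b_i(0)|\le1,\qquad1.4\le\frac{|z^i-z^{i'}|}{\mu_0\alpha}\le1.43 .
\end{equation}

A \emph{state at stage $j$} consists of a set $M$ of $j$ target indices, with a sign $s_l$ and a distinct student neuron assigned to each $l\in M$. As in Section~\ref{s5}, that neuron is written $s_le_l+\xi_l$ and $J$ is the complement of $M$. Let $I$ index the other $k-j$ students. The affine function they have to supply is
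\[
\Lambda=(0,S)+\sum_{l\le p}a(e_l)-\sum_{l\in M}a(s_le_l)=\big(\Lambda',\,S+|J|\phi(0)\big),\qquad|\Lambda'|\le\sqrt p .
\]
Let $w^i_*$, $i\in I$, be the vectors that have the same differences as the $z^i$ and have sum $\Lambda'$. Set
\[
m_*=\max_{i\in I}|w^i_*|,\qquad\beta_*=\frac S{|I|},\qquad b_*=\frac{\beta_*}{m_*},\qquad Y=\sum_{i\in I}\theta^i-\Lambda .
\]

Suppose $j<p$, so that $|I|\ge3$. The $z^i$ have a joint density. The differences $|w^i_*|^2-|w^{i'}_*|^2$ and the projections $(w^i_*)_J$ are non-zero polynomials in the $z^i$, and so are almost surely non-zero. In particular $m_*$ is attained by a single neuron, which we call the \emph{recruit} and label $1$. There are finitely many states. Hence, outside an event whose probability tends to zero with $\gamma\in(0,\frac14)$, every state with $j<p$ satisfies
\begin{equation}\label{good2}
|w^i_*|\le(1-\gamma)m_*\quad(i\ne1),\qquad|(w^1_*)_J|\ge\gamma m_* .
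\end{equation}
Fix $\gamma$. From now on we assume~\eqref{good1} and~\eqref{good2}. All estimates are uniform over such initial conditions.

\begin{lemma}\label{geom}
For every state, $1.4\alpha\le m_*\le5.3\alpha$. If $j<p$ and $n=|I|-1$, then
\[
|nw^i_*+w^1_*|\le(n+1)m_*-\tfrac23,\qquad i\in I,\ i\ne1 .
\]
\end{lemma}
\begin{proof}
Let $\Delta=1.4\mu_0\alpha$. By~\eqref{good1} and the hypothesis on $\alpha$,
\[
\Delta/2\le m_*\le1.43\mu_0\alpha+\frac{\sqrt p}{k-p}\le1.93\mu_0\alpha\le\Delta^2/2 .
\]
This gives the first statement. Moreover
\[
|nw^i_*+w^1_*|^2=(n+1)(n|w^i_*|^2+m_*^2)-n|w^i_*-w^1_*|^2\le(n+1)^2m_*^2-2nm_* .
\]
Take square roots and use $n/(n+1)\ge\frac23$.
\end{proof}

\subsection{Stages}
\begin{Def}\label{enter}
The flow \emph{enters stage $j$} at time $t_j$ if, for some state at stage $j$,
\begin{enumerate}
\item $t_j\le e^{b_*^2/2}$;
\item on $[0,t_j]$, $|\Theta|=O_*(S)$ and $\min_i|\theta^i|\ge c_*$;
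\item at time $t_j$, $|\xi|+|Y|\le\varepsilon_0/2$ and
\[
\theta^i-\theta^{i'}=\big(z^i-z^{i'}+o(1),\,O_*(1)\big),\qquad i,i'\in I .
\]
\end{enumerate}
\end{Def}

\begin{lemma}\label{start}
The flow enters stage $0$.
\end{lemma}
\begin{proof}
In the time variable $\tau=St$, each neuron satisfies
\[
d\theta/d\tau=(\phi(b)\bw,\Phi(b))+O_*((1+|\Theta|)/S).
\]
For the limiting equation, $\bw$ is constant, $m\,db/d\tau=\Phi-b\phi>0$ and $d\log m/db=\phi/(\Phi-b\phi)$. Thus $b_i\to\infty$, $w^i\to z^i$, and $\beta^i-\tau$ converges. Given $\eta>0$, there is therefore a fixed $\tau$ at which, for large $S$, the true flow has $|w^i-z^i|\le\eta$, $\beta^i\ge1/\eta$ and $\beta^i-\beta^{i'}=O_*(1)$. The last bound does not depend on $\eta$.

Follow the flow from there as long as $B=S-\sum\beta^i\ge S/2$, all $\beta^i>0$, and all $|w^i|\le R$, where $R=O_*(1)$ is large. Then $r=-B+O_*(|x|)$, so $\dot\beta^i\ge S/5$ and the interval has length at most $3$. We have
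\[
\dot\theta^i=-\EE[r\tx]+O_*\big(B\phi(b_i)+B\Phi(-b_i)+\Phi(-b_i)^{1/2}\big).
\]
Since $b_i\ge\beta^i/R$ and $B\,dt\le5\,d\beta^i$, the integral of the error tends to $0$ with $\eta$. So does the change in each $\theta^i-\theta^{i'}$. Also $\EE[rx]=\sum\Phi(b_i)w^i-\Lambda'$, so $\sum w^i$ moves towards $\Lambda'$ up to a similar error. Hence the bound $R$ is not reached, and the interval ends with $B=S/2$.

From then on all $b_i\ge c_*S$. By Lemma~\ref{linear}, $\dot Y=-kY$ and the differences are constant, up to errors $e^{-c_*S^2}$ in the velocities. After a further time $S$, $Y=o(1)$. Since $\eta$ was arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{relax}
If the flow enters stage $j\le p$ at time $t_j$, then at time $t_j+2S^3$,
\[
|\xi|+|Y|\le e^{-(1-o(1))b_*^2/2},\qquad w^i=w^i_*+o(1),\qquad\beta^i=\beta_*+O_*(1)\quad(i\in I).
\]
\end{lemma}
\begin{proof}
Treat all of $I$ as linear. Then $\cL_0=N+\frac12|A_0|^2$, where
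\[
A_0=Y+\sum_l\big(a(s_le_l+\xi_l)-a(s_le_l)\big),
\]
and $|Y|\le|A_0|+\sqrt k\,|\xi|$. Let $R^2=|\xi|^2+|Y|^2/|I|$. Decreasing $\varepsilon_0$ if necessary, the flow of $\cL_0$ satisfies
\[
R\dot R=-\xi\cdot\nabla N-A_0\cdot(A_0+O(|\xi|^2))\le-c_*R^2\qquad(R\le\varepsilon_0).
\]
For the true flow, $\dot R$ and the velocities of the differences change by the error in Lemma~\ref{linear}. At first we may take $B=c_*S$ in that lemma. So the differences change by $o(1)$, and $R=o(1)$ after time $S^3$. This gives the statements on $w^i$ and $\beta^i$. For the remaining time we may take $B=(1-o(1))b_*$.
\end{proof}

\section{Recruitment of a neuron: I. Large normalized bias}\label{s7}
In this section and the next, the flow has entered stage $j<p$ and we start at time $t_j+2S^3$. The symbols $\theta,w,m,b,q$ refer to the recruit. The other $n\ge2$ neurons of $I$ are treated as linear, and $\cL_0$ is the corresponding loss. Any term that is $O_*(|\cL-\cL_0|+|\nabla\cL-\nabla\cL_0|)$ is written $\err$. Put $y=Y-\theta$. From now on $A$ is the affine part of the residual of $\cL_0$:
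\begin{equation}\label{A}
A=a(\theta)+y+\sum_{l\in M}\big(a(s_le_l+\xi_l)-a(s_le_l)\big).
\end{equation}
The sum has norm at most $\sqrt k\,|\xi|$. Let $V=\frac12|A|^2+N-\ell$, and let $u=\ell-\cL$ be the amount by which the loss has fallen below $\ell$. Then $\dot u=|\nabla\cL|^2$, and
\begin{equation}\label{flow}
\begin{aligned}
u&=-V-E-X+\err,\\
\dot\theta&=-G(\theta)A-\nabla E-\nabla_\theta X+\err,\\
\dot\xi_l&=-G(s_le_l+\xi_l)A-\nabla_{\xi_l}(N+X)+\err,\\
\dot\theta^i&=-A+\err\qquad(i\text{ linear}).
\end{aligned}
\end{equation}
The vector $A$ acts on all $k-1$ neurons other than the recruit. For small $\varepsilon_0$ we have $G(s_le_l+\xi_l)\ge\frac1{20}I$, and so the last two lines give
\begin{equation}\label{key}
|A|\le|\nabla\cL|+\err,\qquad|A|\le\frac C{\sqrt k}\big(|\nabla\cL|+|\nabla_\xi(N+X)|\big)+\err .
\end{equation}
The second bound is what allows $n$ to be as small as $2$.

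\begin{prop}\label{deep}
There are absolute constants $b_0,c_1>0$ such that, for $k\ge k_0$, the normalized bias of the recruit falls to $b_0$ at a time $T_1\le e^{(1+o(1))b_*^2/2}$. At that time
\[
u\ge c_1,\qquad E\le-c_1/2,\qquad Z=o_k(1).
\]
Until then $m\ge1$, $|\theta|\le1.01\beta_*$, $|\xi|<\varepsilon_0$, the linear neurons have $\beta^i\ge0.99\beta_*$, and their differences change by $o(1)$.
\end{prop}
\begin{proof}
We work on the maximal interval on which
\begin{equation}\label{boot}
b>b_0,\quad m>\tfrac12,\quad|\xi|<\varepsilon_0,\quad|\theta|<1.01\beta_*,\quad b_i>(b^2+S^{1/3})^{1/2}
\end{equation}
and $|\theta^i|<2S$ for all linear $i$. We show that only the first condition can fail. The conditions hold initially by Lemma~\ref{relax} and~\eqref{good2}. By Lemma~\ref{linear} they imply $|\err|\le qe^{-S^{1/4}}$. Since $b=O_*(S)$, this is smaller than any given $q/P$ for large $S$.

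Initially $H\ge c_*q/b$, $mh=o(H)$ and $V+|X|\le q^{2-o(1)}$. Hence $u\ge q/b^2$ initially, and $u>0$ throughout.

\smallskip
\noindent\emph{Step 1: consequences of $u>0$.}
By Lemma~\ref{N}, $|X|\le\frac12V+m^2q^2P$. For large $b_0$, the first line of~\eqref{flow} and Lemma~\ref{est}(3) give $u+\frac12V+\frac12m^2h\le mH$. Therefore
\begin{equation}\label{energy}
mh\le2H,\quad m\le Cb^3,\quad H\ge q/P,\quad|\bw_J|\ge1/P,\quad u+V\le qP .
\end{equation}
In particular $|A|+|\xi|\le P\sqrt q$, so that $|\xi|\le\varepsilon_0/2$. Also $|\nabla E|+|\omega|\le qP$. Since $|\nabla_\theta X|\le q^{3/2}P$, we obtain from~\eqref{flow}, \eqref{key} and Lemma~\ref{est}(4) that
\begin{equation}\label{gradL}
3|\nabla\cL|\ge|\nabla E|\ge c\,(H/b+b|E|/m)\ge q/P .
\end{equation}

\smallskip
\noindent\emph{Step 2: the loss as a clock.}
We claim that $u\ge q/P$. Let $b$ be the current normalized bias. If the initial value was less than $b+1/b$, the claim follows from the initial bound, as $u$ increases. Otherwise the normalized bias has crossed the interval $[b,b+1/b]$. During the crossing $\theta$ travelled a distance at least $c/b^2$, and so by~\eqref{gradL} the loss fell by at least $q/P$.

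Thus $u$ and $q$ agree up to a factor $P$, and
\[
\lambda=\log(1/u)\asymp b^2
\]
is a decreasing function of time. We may regard $P$ as a polynomial in $\lambda$. From $u\le-E+q^2P+\err$ we get $E\le-u/2$. By~\eqref{gradL} and $|\dot\lambda|=|\nabla\cL|^2/u$,
\begin{equation}\label{clock}
dt\le Pe^{\lambda}|d\lambda|,\qquad|\nabla\cL|\,dt\le C\frac mb|d\lambda|,\qquad|E|\,dt\le C\frac{m^2}{b^2}|d\lambda| .
\end{equation}
The first inequality bounds the length of our interval by $e^{(1+o(1))b_*^2/2}$. It also bounds $\int qP\,dt$ by a power of $S$. Hence $\int P|\err|\,dt=o(1)$, and the differences of linear neurons change by $o(1)$.

Let $Q$ be a large absolute constant. It is chosen after the finitely many polynomials $P$ below, none of which depends on it. Put
\[
\lambda_\pm=\log k\pm Q\log\log k .
\]
For large $k_0$, the value $b=b_0$ cannot be reached while $\lambda\ge\lambda_-$. When $\lambda\ge\lambda_+$, the recruit is so slow that the linear neurons compensate for its motion almost exactly. When $\lambda\le\lambda_-$, the force $A$ on the recruit is negligible. The range in between is too short to matter.

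\smallskip
\noindent\emph{Step 3: the range $\lambda\ge\lambda_+$.}
Here $ku\le2\lambda^{-Q}$. Define
\[
\vartheta=(\tw,\widetilde\beta)=\theta-\frac Y{n+1}=\frac{n\theta-y}{n+1},\qquad\nu=\frac n{n+1}\ge\frac23 .
\]
By~\eqref{A}, \eqref{flip} and~\eqref{tail}, $|Y|\le P\sqrt{ku}$ on the whole interval. In $\dot\vartheta$, the terms in $A$ combine to $\nu G(-\theta)A$. Therefore, in the present range,
\begin{equation}\label{proxy}
|\vartheta-\theta|\le P\lambda^{-Q/2},\qquad\dot\vartheta=-\nu\nabla E(\theta)+O(qP\lambda^{-Q/2}).
\end{equation}
By homogeneity $\theta\cdot\nabla E=E+m^2h$. Since $|\vartheta|\le P$, it follows that
\begin{equation}\label{radius}
-CmH\le\frac d{dt}|\vartheta|^2\le4|E| .
\end{equation}

Let $\rho=|\tw-\tw_J|/|\tw_J|$. By~\eqref{gradE} and~\eqref{proxy},
\[
d\tw/dt=\nu(\nabla H-\omega\tw)+O(qP\lambda^{-Q/2}).
\]
The term in $\omega$ does not change $\rho$. The vector $\nabla H$ is supported on $J$, and $w\cdot\nabla H=m\Gamma\ge mH$. Hence
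\[
\dot\rho\le-\frac H{3m}\rho+qP\lambda^{-Q/2}(1+\rho).
\]
For large $Q$ and $k_0$, the right side is at most $-H\rho/4m$ whenever $\rho\ge1/\lambda$. As $\rho\le2/\gamma$ initially and $1/\lambda$ increases,
\[
\rho\le\max\Big\{\frac1\lambda,\;\frac2\gamma\exp\Big(-\int\frac H{4m}\,dt\Big)\Big\}.
\]
If $b\le S^{1/10}$, then $|\vartheta|\le Cb^4$ has fallen from order $S$ to $O(S^{2/5})$. By~\eqref{radius}, $\int(H/m)\,dt\ge c\log S$, and so $\rho\le\max\{1/\lambda,o(1)\}$. If $b>S^{1/10}$, we still have $\rho\le2/\gamma$.

In either case Lemma~\ref{est}(1,3) give $mh\le H/2$ whenever $m\le2$. Then $|\tw|$ is increasing, by Lemma~\ref{est}(5) and~\eqref{proxy}. Since $m_*\ge1.4$, it follows that $m\ge1.3$ throughout this range. At its end, $|\varrho|/m=o_k(1)$.

\smallskip
\noindent\emph{Step 4: the other neurons stay linear.}
The linear neurons keep their differences up to $o(1)$. So each is displaced by $-1/n$ times the displacement of $\theta$, up to an error $|Y|+o(1)$. This error is always $O_*(1)$, and it is $o(1)$ when $b\ge S^{1/10}$.

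Consider first the period until $m=S^{3/5}$ or $|\beta-\beta_*|=S^{7/10}$. During it $b\ge c_*S^{2/5}$, $H\ge c_*q/b$ and $mh=o(H)$. Thus $-\partial_mE\ge b^2H/3$, while the component of $\nabla E$ orthogonal to $(\bw,0)$ is $O_*(bH)$. By~\eqref{proxy}, the displacement of $\theta$ is at most $(1+o(1))(m-m_*)+o(1)$. In particular $|\beta-\beta_*|$ does not reach $S^{7/10}$. Since $n\ge2$, \eqref{good2} gives
\[
|w^i|\le(1-\gamma)m_*+0.6(m-m_*)+o(1)\le(1-\gamma/2)m .
\]
Hence $b_i\ge(1+\gamma/3)b$ and $b_i^2-b^2\ge c_*S^{4/5}$.

After this period $\lambda=O_*(S^{4/5})$ and $b=O_*(S^{2/5})$. The bounds $m\le Cb^3$ and $mb=O_*(S)$ imply $m^2/b^2=O_*(S)$ and $m=O_*(S^{3/4})$. By~\eqref{radius} and~\eqref{clock}, $|\vartheta|^2$ increases by at most $O_*(S^{9/5})$ while $\lambda\ge\lambda_+$. When $\lambda\le\lambda_+$, $|\theta|\le P=O_*(1)$. Thus $|\theta|\le(1+o(1))\beta_*$ throughout. It follows that
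\[
\beta^i\ge0.99\beta_*,\qquad|w^i|\le m/2+O_*(1),\qquad|\theta^i|\le S .
\]
Consequently $b_i\ge\min\{1.9b,c_*S\}=1.9b$ and $b_i\ge c_*S^{1/4}$, so that $b_i^2-b^2\ge c_*S^{1/2}$. The conditions on $|\theta|$, $b_i$ and $|\theta^i|$ therefore never fail.

\smallskip
\noindent\emph{Step 5: the range $\lambda_-\le\lambda\le\lambda_+$.}
By~\eqref{clock},
\[
\int\frac{|\dot w|}m\,dt\le\frac{C(\lambda_+-\lambda_-)}{\sqrt{\lambda_-}}=o_k(1).
\]
Hence $m\ge1.2$ and $|\varrho|/m=o_k(1)$ throughout this range.

\smallskip
\noindent\emph{Step 6: the range $\lambda\le\lambda_-$.}
We omit the terms $\err$, whose integrals are $o(1)$. By~\eqref{key} and Lemma~\ref{N}, $|A|\le k^{-1/2}(C|\nabla\cL|+P\sqrt u)$. Using~\eqref{clock} and $\dot u=|\nabla\cL|^2$, we obtain
\begin{equation}\label{intA}
\int|A|\,dt+\int\frac{|A||\nabla\cL|}{\sqrt u}\,dt\le\frac{C(\log k)^C}{\sqrt k}\,e^{\lambda_-/2}=C(\log k)^{C-Q/2}=o_k(1).
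\end{equation}
Now let $\rho=|\varrho|/|w_J|$. We have $\dot w=\nabla H-\omega w+O(|A|+qP|\xi|)$. As long as $\rho\le1$, it follows that
\[
\frac d{dt}\rho^2\le-\frac{2H}m\rho^2+C\rho(|A|+qP|\xi|)\le uPV+C|A| .
\]
By~\eqref{flow}, the matched and linear neurons follow the negative gradient of $V+X$, while $\nabla_\theta V=G(\theta)A$. Therefore
\[
\dot V\le|\nabla_\xi X|^2+|A||\dot\theta|\le u^2P(\rho^2+V)+|A||\nabla\cL| .
\]
Since $u$ increases, the quantity $U=\rho^2+V/\sqrt u$ satisfies
\[
\dot U\le u^{3/2}PU+C|A|+|A||\nabla\cL|/\sqrt u .
\]
At the start of the range $U=o_k(1)$, by Step 5 and $V\le uP$. By~\eqref{clock}, $\int u^{3/2}P\,dt\le C$. Gronwall's inequality and~\eqref{intA} give $U=o_k(1)$ throughout, so $\rho\le1$ persists. If $m\le2$, Lemma~\ref{est}(5) gives $\dot m\ge-|A|$. Hence $m\ge1$.

We have shown that the interval ends with $b=b_0$. At that time $m\le C$ and $u\ge q/P\ge c_1$. Moreover $E\le-u/2$ and $Z\le CU=o_k(1)$.
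\end{proof}

\section{Recruitment of a neuron: II. Bounded normalized bias}\label{s8}
After time $T_1$ the recruit may move at a speed of order one, and may also spend a long time near a saddle. We first show that the matched neurons stay in place for all of this time.

Take $c_1$ from Proposition~\ref{deep} and $\varepsilon_1,\delta_1$ from Lemma~\ref{coer}. By Lemma~\ref{N}, we may decrease $\varepsilon_1$ so that $|X|\le c_1/4$ and $|\nabla_\theta X|\le\delta_1/4$ when $E\le-c_1/4$ and $Z\le\varepsilon_1$. Regard $\cL_0$ as a function of $(\xi,\theta,y)$. As such it does not depend on $S$. Consider it on the compact set
\[
\mathcal K=\{E\le-c_1/4,\ Z\le\varepsilon_1,\ \cL_0\le\ell\}.
\]
On $\mathcal K$, both $|A|$ and $\ell-\cL_0$ are $O(1)$.

\begin{lemma}\label{critK}
The critical points of $\cL_0$ in $\mathcal K$ have $\xi=0$, $y=-a(\theta)$ and $\nabla E(\theta)=0$. They are finite in number. Each either has $\theta=\pm e_l$ with $l\in J$, or has a negative Hessian eigenvalue.
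\end{lemma}
\begin{proof}
Differentiation in $y$ gives $A=0$. Then $|\nabla E|=|\nabla_\theta X|\le\delta_1$ and $D(N+E+X)=0$, so $Z=0$ by Lemma~\ref{coer}. On the set $\{\xi=0,\,y=-a(\theta)\}$ we have $\cL_0=\ell+E$. Apply Lemma~\ref{crit}.
\end{proof}

We refer to the critical points of the second kind as \emph{saddles}.

\begin{prop}\label{stay}
If $k\ge k_0$, there is $\gamma_*>0$, independent of $S$, such that the flow stays in $\mathcal K$ from time $T_1$ until $T_2=e^{(1+\gamma_*)b_*^2/2}$. During this time $\err=o(1)$, and the differences of linear neurons change by $o(1)$.
\end{prop}
\begin{proof}
Work on the maximal subinterval of $[T_1,T_2]$, starting at $T_1$, on which the flow is in the interior of $\mathcal K$ and the differences have changed by less than $1/(100k)$.

\emph{The errors.} On this interval $y=O_*(1)$. Each linear neuron satisfies
\begin{equation}\label{others}
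n\beta^i=S+O_*(1),\qquad|nw^i-(nw^i_*+w^1_*+y')|\le0.01+o(1),
\end{equation}
where $y'$ is the weight part of $y$. Hence $b_i\ge c_*S$ and $|\err|\le e^{-c_*S^2}$. At distance more than $0.05$ from the critical points, $|\nabla\cL|\ge c_*$, and so the total time spent there is $O_*(1)$. Within that distance $|y'|\le0.55$, because at a critical point $y'=-w/2$ and $m\le1$. Lemma~\ref{geom} and~\eqref{others} then give
\begin{equation}\label{later}
n|w^i|\le(n+1)m_*-0.1 .
\end{equation}
Since $b_*=S/((n+1)m_*)$, there is $\gamma_*>0$ such that~\eqref{later} implies $b_i^2\ge(1+2\gamma_*)b_*^2$. With this $\gamma_*$, Lemma~\ref{linear} gives $\int|\err|\,dt=o(1)$. So the differences change by $o(1)$, and we omit $\err$ below.

\emph{The matched neurons.} If $|\nabla\cL|\le\delta_1/4$, then $|\nabla E|\le\delta_1$ by~\eqref{flow} and~\eqref{key}. The two parts of Lemma~\ref{coer} therefore combine to give
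\[
D(N+E+X)\ge cZ-C|\nabla\cL|^2Z .
\]
By~\eqref{A} and the Lipschitz bound on $G$, $DA=A-y+O(1)$. Since $\frac12\dot Z=-D\cL_0$,
\begin{equation}\label{Z}
\tfrac12\dot Z\le-cZ+C|\nabla\cL|^2Z-|A|^2+A\cdot y+C|A| .
\end{equation}
We also have $\int|\nabla\cL|^2dt\le C$ and, by~\eqref{key} and~\eqref{A},
\begin{equation}\label{Ay}
|A|\le Ck^{-1/2}(|\nabla\cL|+\sqrt Z),\qquad|y|^2\le C(kZ+|A|^2+1).
\end{equation}

We use~\eqref{Z} twice. First let $W=Z+|y|^2/n$. Since $\dot y=-nA$, the term $A\cdot y$ cancels in $\dot W$. By~\eqref{Ay},
\[
\dot W\le-\frac{cn}kW+C|\nabla\cL|^2W+\frac Ck+\frac{C|\nabla\cL|}{\sqrt k}.
\]
The Gronwall and Cauchy--Schwarz inequalities give $W\le C(W(T_1)+n^{-1/2})$. By~\eqref{Ay}, $nW(T_1)\le C(kZ(T_1)+1)$. Hence
\[
|y|^2+1\le Ck\chi^2,\qquad\text{where }\chi^2=Z(T_1)+k^{-1/2}=o_k(1).
\]
Substituting this bound and~\eqref{Ay} in~\eqref{Z}, we find
\[
\dot Z\le-cZ+C|\nabla\cL|^2Z+C\chi^2+C\chi|\nabla\cL| .
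\]
Thus $Z\le C\chi\le\varepsilon_1/2$ if $k_0$ is large. Finally $u\ge c_1$, so $\cL_0\le\ell-c_1/2$ and $E\le-c_1/2$. The flow therefore stays away from the boundary of $\mathcal K$, and the interval is all of $[T_1,T_2]$.
\end{proof}

\begin{prop}\label{step}
Let $k\ge k_0$ and $j<p$. Apart from a set of initial conditions of Lebesgue measure $o(1)$, a flow that enters stage $j$ also enters stage $j+1$.
\end{prop}
\begin{proof}
Let $\eta>0$ be small and independent of $S$. For each critical point in $\mathcal K$, let $\mathcal U$ be the set of $\Theta$ for which $(\xi,\theta,y)$ is within $\eta$ of that point and the differences of linear neurons obey the bound $O_*(1)$ established above. This set is convex and has diameter $O_*(1)$. By continuity of the Hessian and Lemma~\ref{linear}, Lemma~\ref{volume} of the appendix applies to $\cL$ on $\mathcal U$ at each saddle, provided $\eta$ is small and $S$ is large. Its constants do not depend on $S$.

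At distance at least $\eta/2$ from the critical points, $|\nabla\cL|\ge c_*$. Spending a unit of time there, or moving from distance $\eta/2$ to distance $\eta$, therefore lowers the loss by at least $c_*$. Put $\tau_i=S^{4i}\lceil T_1\rceil$. The total fall in the loss after $T_1$ is $O(1)$. Hence, for some $i=O_*(1)$, the flow stays in a single set $\mathcal U$ throughout $[\tau_i+1,\tau_{i+1}]$. Note that $\tau_{i+1}\le T_2$ for large $S$.

Suppose that the critical point has $\theta=\pm e_l$. Add $l$ to $M$, with that sign, and assign the recruit to it. For the new state $|\xi|+|Y|\le C\eta$. The new vectors $w^i_*$ are
\[
w^i_*+(w^1_*\mp\tfrac12e_l)/n,
\]
and by Lemma~\ref{geom} they satisfy~\eqref{later}. So the new value of $e^{b_*^2/2}$ exceeds $T_2$. Thus the flow enters stage $j+1$ at time $\tau_{i+1}$.

Suppose instead that the critical point is a saddle. By~\eqref{hessbd} and the bounds proved so far, $|\nabla^2\cL|\le S^2$ along the orbit up to time $T_2$. For an integer $t\ge1$, let $\mathcal B_t$ be the set of initial conditions whose orbits satisfy $|\nabla^2\cL|\le S^2$ on $[0,t]$ and lie in $\mathcal U$ throughout $[t,S^3t]$. Our initial condition belongs to $\mathcal B_{\tau_i+1}$. The time $t$ map of the flow is injective. By Liouville's formula, its Jacobian on $\mathcal B_t$ is at least $e^{-k(d+1)S^2t}$. By Lemma~\ref{volume}, the image of $\mathcal B_t$ has measure $O_*(e^{-c_*S^3t})$. Hence
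\[
\sum_{t\ge1}\operatorname{vol}(\mathcal B_t)\le\sum_{t\ge1}O_*\big(e^{k(d+1)S^2t-c_*S^3t}\big)=o(1).
\]
There are only finitely many states and saddles, so the proposition follows.
\end{proof}

\section{Proof of the theorem concluded}\label{s9}
\begin{proof}[Proof of Theorem~\ref{main}]
The density of $\Theta(0)$ is bounded. By Lemma~\ref{start} and Proposition~\ref{step}, the flow therefore enters stage $p$ whenever~\eqref{good1} and~\eqref{good2} hold, apart from an event of probability $o(1)$. Since $\gamma$ is arbitrary, the probability of entering stage $p$ is at least $1-Ck^2e^{-d/C}-o(1)$.

At stage $p$ we have $\ell=0$ and $|I|=k-p$. By Lemma~\ref{geom},
\[
\bar S^2/57\le b_*^2/2\le\bar S^2/3.9 .
\]
Take $T=t_p+2S^3$, so that $T\le e^{\bar S^2/3}$. At time $T$, Lemma~\ref{relax} gives $|\xi|+|Y|\le e^{-(1-o(1))b_*^2/2}$ and $b_i\ge(1-o(1))b_*$ for $i\in I$. This proves (2) and (3). With all of $I$ treated as linear, $\cL_0=O_*(|\xi|^2+|Y|^2)$. Statement (1) follows from Lemma~\ref{linear}.
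\end{proof}

\subsection{Comments}
(1) The proof describes the whole training curve. The loss descends through plateaus at the heights $(p-j)(\frac18-\frac1{4\pi})$, $0\le j\le p$. Before the recruit can leave a plateau its normalized bias must change, and while $b=(1+o(1))b_*$ its speed is $e^{-(1-o(1))b_*^2/2}$. So a waiting time exponential in $S^2$ is a property of the flow and not only of the proof.

(2) The conclusion survives forced symmetry breaking. For fixed $S$, the orbit up to time $T$ lies in a compact subset of the domain on which $\cL$ is $C^2$. By continuous dependence, the same accuracy, up to a factor $2$, is reached for all targets with weights and biases sufficiently close to those considered here. The same is true for gradient descent with sufficiently small steps. In both cases the loss in probability can be made arbitrarily small, and the tolerances depend on $S$.

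(3) The assumption $k\ge p+2$ is needed in Step 4 of Proposition~\ref{deep}. If only one linear neuron remained, its weights would grow as fast as those of the recruit and the two kinks could return together. The lower bound on $\alpha$ is needed in Lemma~\ref{geom}, which makes each stage much slower than all its predecessors. We do not know whether the theorem holds for $k=p+1$, or for $k=p+2$ with Xavier scaling. It also remains open whether a shift of moderate size, or none at all, is enough.

\appendix
\section{Orbits that stay near a saddle}
The following is a continuous time version of the estimate of Jin \emph{et al.}~\cite{Jin} for the set of points that escape slowly from a saddle.

\begin{lemma}\label{volume}
Let $B$ be a symmetric $n\times n$ matrix with at least one negative eigenvalue, and suppose that all its negative eigenvalues are at most $-\mu<0$. Let $F$ be $C^2$ near a convex set $\mathcal U\subset\R^n$ of diameter at most $R$, with $|\nabla^2F-B|\le\mu/4$ on $\mathcal U$. Then the set of points whose orbits under $-\nabla F$ stay in $\mathcal U$ during $[0,\tau]$ has measure at most $R^ne^{-\mu\tau/2}$.
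\end{lemma}
\begin{proof}
Fix an eigenvector of $B$ with negative eigenvalue. Take two such orbits whose initial difference is parallel to it. By convexity, their difference $\zeta$ satisfies $|\dot\zeta+B\zeta|\le\mu|\zeta|/4$. Write $\zeta=\zeta_-+\zeta_+$, according to the negative and non-negative eigenvalues of $B$, and let $g=|\zeta_-|^2-|\zeta_+|^2$. As long as $g\ge0$,
\[
\dot g\ge2\mu|\zeta_-|^2-\tfrac12\mu|\zeta|^2\ge\mu|\zeta_-|^2\ge\mu g .
\]
Hence $e^{\mu\tau}|\zeta(0)|^2\le g(\tau)\le R^2$. Every line in the chosen direction thus meets the set in a subset of diameter at most $Re^{-\mu\tau/2}$. Apply Fubini's theorem.
\end{proof}

\end{document}
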